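# Least squares modes in Poisson and gamma regression: exact rates and the limits of inference near the peak

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee (2006) constructs pointwise confidence sets for a unimodal regression function in an exponential family by plugging in the least squares estimate of the mode, and treats points at a fixed distance from the mode. We determine how far this distance can be reduced for Poisson and gamma responses, when the regression function falls away from an interior peak $M$ like $|x-M|^m$, $m\ge1$. Put $q=2m+1$.

For gamma responses the estimated mode has exact rate $(\log n/n)^{1/q}$ and limit density proportional to $\exp(-|v|^q)$. For Poisson responses it has no nondegenerate limit law under any centring and scaling. Its error oscillates with $n$ between the orders $n^{-1/q}(\log n/\log\log n)^{1/(2q)}$ and $n^{-1/q}(\log n/\log\log n)^{1/q}$, and we find its limit laws along subsequences.

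In both models the likelihood ratio, residual sum of squares and $L_2$ confidence sets have coverage tending to zero at the mode. In the Poisson model we find a distance from the mode, with its sharp constant, beyond which these statistics agree with their known-mode versions with probability tending to one. At any smaller multiple of this distance they diverge with positive probability along a subsequence.

**Key words and phrases:** concave majorant, discrete extremes, least squares mode, Poisson regression, unimodal regression

## 1 Introduction and Background

A unimodal function with known mode is a pair of monotone functions, so the likelihood ratio theory of Banerjee and Wellner (2001) applies on either side of the mode. When the mode is unknown, it is natural to estimate it and proceed as before. Bickel and Fan (1996) do this for densities. Banerjee (2006) does it for regression in exponential families, where he proposes several asymptotically pivotal statistics and estimates the mode by least squares. His discussion covers a fixed point different from the mode.

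How close to the mode the method can be used depends on the accuracy of the least squares mode. The closest earlier work is Shoung and Zhang (2001). For additive errors with exponential tails they prove almost sure rates that are optimal up to a logarithmic factor. Chatterjee and Lafferty (2019) bound the global risk of unimodal least squares. Baraud (2026) shows that under heteroscedasticity a single large observation can spoil the fit. We know of no earlier exact rate or limit law for the least squares mode with Poisson or gamma responses.

We show that a logarithmic loss does occur in these two models, find it exactly, and work out its effect on Banerjee's statistics. The mechanism is as follows. Least squares places the mode at a very large response, and trades the size of that response against its distance from the peak. The largest of many Poisson counts is concentrated on one or two integers (Anderson 1970), so it is usually attained many times. The tie is broken by the observations surrounding each such count, which contribute an approximately normal term of order $\sqrt{\log n}$. As $n$ grows, the next integer becomes available and the number of ties collapses. This cycle repeats forever.

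### 1.1 The models and the estimated mode

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. We assume the following throughout.

* **(A1)** $X$ has a density $p_X$ on $[0,1]$ that is continuous and positive at a point $M\in(0,1)$.
* **(A2)** The function $\mu>0$ is nondecreasing on $[0,M]$ and nonincreasing on $[M,1]$. For some $b>0$ and real $m\ge1$, $\mu(x)=\eta-(b+o(1))|x-M|^m$ as $x\to M$.
* **(A3)** Given $X=x$, $Y$ is either Poisson with mean $\mu(x)$, or gamma with mean $\mu(x)$ and fixed shape $\alpha$.

Relabel the data so that $X_1<\dots<X_n$. Banerjee deletes observation $k$, fits an increasing function to its left and a decreasing function to its right, and chooses $k$ to minimize the residual sum of squares. Shoung and Zhang keep observation $k$ and fit a unimodal function with mode $X_k$. We write $\hat M_n=X_{\hat k}$ for either estimator, with ties broken arbitrarily.

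Set
$$q=2m+1,\qquad \delta_n=(b^2p_X(M)\,n)^{-1/q},\qquad N=np_X(M)\delta_n,\qquad \ell=\log N .$$
Then $b\delta_n^m=N^{-1/2}$ and $\ell\sim(2m/q)\log n$. Define $\kappa\in(0,1)$ and $c_m$ by
$$m\kappa^{m+1}+(m+1)\kappa^m=1,\qquad c_m=\int_{-\kappa}^1(|s|^m-\kappa^m)^2\,ds .$$
The mean of $|s|^m$ over $[-\kappa,1]$ is $\kappa^m$. Hence $c_m|\tau|^q$ is the squared $L_2$ distance from $-|s|^m$ to the functions that increase up to $\tau$ and decrease after $\tau$.

### 1.2 The competing statistics

Let $\hat\mu_n$ be the least squares fit that is increasing on $\{X_i\le\hat M_n\}$ and decreasing on the remaining points. Let $\hat\mu_n^0$ be the same fit, constrained to take the true value $\mu(x_n)$ at a point $x_n$. Both are also maximum likelihood fits.

Banerjee's statistics include the difference $RSS$ of the two residual sums of squares, the likelihood ratio statistic $2\log\lambda_n$, and $L_2=\sum_i(\hat\mu_n(X_i)-\hat\mu_n^0(X_i))^2$. The associated confidence set covers $\mu(x_n)$ when the statistic, divided by the variance function in the case of $RSS$ and $L_2$, is below a fixed critical value. The *known-mode* statistics are those computed with $M$ in place of $\hat M_n$.

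### 1.3 Relevant stochastic processes

Let $k_0=\#\{i:X_i\le M\}$ and $t_k=(k-k_0)/N$. We abbreviate "with probability tending to one" to whp. By the Dvoretzky–Kiefer–Wolfowitz inequality, whp
$$\max_k|F_X(X_k)-F_X(M)-(k-k_0)/n|\le n^{-1/2}\log n=o(\delta_n).$$
We condition on any sequence of designs with this property. Then $(X_k-M)/\delta_n=(1+o(1))t_k+o(1)$, uniformly over any range $|k-k_0|=o(n)$.

**Level sets.** Put $Z_i=Y_i-\eta$, and
$$L_k(a)=\max_{0\le j\le k}\sum_{j<i\le k}(Z_i-a),\qquad R_k(a)=\max_{k\le j\le n}\sum_{k<i\le j}(Z_i-a).$$
We use the identity
$$(x-\nu)^2=2\int\{(x-a)_+-(x-a)1(\nu>a)\}\,da. \tag{1}$$
The shortest maximizing intervals in $L_k(a)$ and $R_k(a)$ are nested in $a$. By (1), they are the sets on which the increasing fit on $[1,k]$ and the decreasing fit on $(k,n]$ exceed $\eta+a$. It follows that Banerjee's criterion is $2\int\{\sum_i(Z_i-a)_+-D_k(a)\}\,da$, where
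$$D_k(a)=L_{k-1}(a)+R_k(a)+(Z_k-a)_+ .$$
For Shoung and Zhang's criterion, $D_k(a)$ is replaced by $(L_{k-1}(a)+R_k(a)+Z_k-a)_+$, which is at most $D_k(a)$.

With $a_0=N^{-1/2}$ and $E_k=L_k+R_k$, Banerjee's estimator therefore maximizes $\Gamma(k)=\Lambda(k)+U(k)$, where
$$\Lambda(k)=2\int_{-\infty}^{a_0}(D_k-E_{k_0})\,da,\qquad U(k)=2\int_{a_0}^\infty D_k\,da .$$

**A comparison sequence.** Let $Y_i^*$, $i\in\mathbb Z$, be i.i.d. from the response law with mean $\eta$. Put $\xi_i=Y_i^*-\eta$ and $\sigma^2=\operatorname{Var}\xi_i$. We realize $Y_i$ as $Y_i^*\mu(X_i)/\eta$ in the gamma model, and as $\mathrm{Binomial}(Y_i^*,\mu(X_i)/\eta)$ in the Poisson model. In both cases
$$0\le Y_i\le Y_i^*,\qquad E(Y_i\mid Y^*)=Y_i^*\mu(X_i)/\eta. \tag{2}$$

For $s\ge0$ the Cramér transform of $\xi_i$ is
$$K(s)=(\eta+s)\log(1+s/\eta)-s\quad\text{or}\quad K(s)=\alpha\{s/\eta-\log(1+s/\eta)\}$$
in the Poisson and gamma models respectively. In both, $K(s)/s^2$ is decreasing and $sK'(s)/K(s)\to1$ as $s\to\infty$.

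Define $z$ by $K(z)=\ell$, and put $h=z\log\ell/\ell$ and $z_0=z-5h$. Then $hK'(z)\sim\log\ell$. In the Poisson model $z\sim\ell/\log\ell$ and $h\to1$. In the gamma model $z\sim\eta\ell/\alpha$. Chernoff's bound, Stirling's formula and the asymptotics of the gamma tail give
$$NP(\xi_1\ge z_0)\le\ell^{5+o(1)},\qquad NP(\xi_1\ge z-3h)\ge\ell^{3/2-o(1)}. \tag{3}$$
In the Poisson model the second bound already holds for the single count $\lceil\eta+z-3h\rceil$. The *candidates* are the indices in
$$J=\{j:|t_j|\le\ell+1,\ \xi_j\ge z_0\}.$$
By (3), $E|J|\le\ell^{6+o(1)}$.

## 2 Limit distributions for the estimated mode and methodological implications

Three facts, proved in the appendix, describe the criterion $\Gamma$. They involve a centring constant $\bar Q\ge0$ and a standard deviation $\sigma_N\sim\sigma^2\sqrt{3\ell}$.

**Fact 1.** There are $\epsilon_n\to0$ and $c>0$ such that whp
$$|\Lambda(k)+c_m|t_k|^q|\le\epsilon_n|t_k|^q+\ell^{1/10}\quad\text{for all }|t_k|\le2\ell,$$
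and $\Lambda(k)\le-c|t_k|^q$ for all $|t_k|\ge\ell$.

**Fact 2.** Whp $\max_kU(k)\le C\log^2n$. Moreover, whp $U(k)\le\bar Q+(z-4h)^2$ for every $k$ with $|t_k|\le\ell$ and $k-1,k,k+1\notin J$.

**Fact 3.** On an enlarged probability space there are i.i.d. standard normal variables $G_j$, independent of $(J,(\xi_j)_{j\in J})$, such that whp the following hold for all $j\in J$:

* $|U(j)-\bar Q-\xi_j^2-\sigma_NG_j|\le C\ell^{1/10}$;
* $\Gamma(j\pm1)\le\Gamma(j)+\ell^{1/10}$;
* $L_{j-1}(a)=R_j(a)=0$ for $a\ge Z_j$.

Let $V_q$ have density proportional to $\exp(-|v|^q)$.

**Theorem 1.** *Assume (A1)–(A3) with gamma responses, and put $r_n=\delta_n\{2\eta^2\ell/(\alpha^2c_m)\}^{1/q}$. Then $(\hat M_n-M)/r_n\to_dV_q$.*

For Poisson responses put $\pi_y=e^{-\eta}\eta^y/y!$ and
$$r_n=\delta_n\Big(\frac{2\ell}{c_m\log\ell}\Big)^{1/q},\qquad \underline r_n=\delta_n\Big(\frac{\ell}{\log\ell}\Big)^{1/(2q)}.$$

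**Theorem 2.** *Assume (A1)–(A3) with Poisson responses. Along a subsequence of sample sizes, let $y=y_n$ be positive integers, and put $\rho=N\pi_y$ and $A=\rho\,\ell^{1/(2q)}$. In (a)–(c), suppose that $\rho y^{1/q}\to\infty$ and $\rho y^{1/q-1}\to0$.*

*(a) If $A\to0$, then $\rho(\hat M_n-M)/\delta_n$ converges in distribution to the Laplace law with density $e^{-2|v|}$.*

*(b) If $A\to A_0\in(0,\infty)$, then $(\hat M_n-M)/(\delta_n\ell^{1/(2q)})$ converges in distribution to the point $v_i$ that maximizes $\sqrt3\,\eta G_i-c_m|v_i|^q$. Here $\{v_i\}$ is a Poisson process of rate $A_0$ on $\mathbb R$, with independent standard normal marks $G_i$.*

*(c) If $A\to\infty$, put $g_n=\eta\{3\ell/(2\log A)\}^{1/2}$. Then $(\hat M_n-M)/\{\delta_n(g_n/c_m)^{1/q}\}\to_dV_q$.*

*(d) If $\rho\,(2y/c_m)^{1/q}\to\lambda\in(0,\infty)$, then $(\hat M_n-M)/r_n\to_dV1(|V|<1)$, where $V$ has density $\lambda e^{-2\lambda|v|}$.*

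*(e) Each of these cases occurs along some subsequence, and every subsequence has a further subsequence that falls under one of them. Along the full sequence,*
$$|\hat M_n-M|\le(1+o_p(1))\,r_n,\qquad \underline r_n/|\hat M_n-M|=O_p(1),$$
*and both orders are attained along subsequences. No centring and scaling gives $\hat M_n$ a nondegenerate limit law.*

The next result turns errors in the mode into errors of inference. It applies to any consistent estimator whose error is of larger order than $\delta_n$.

**Theorem 3.** *Assume (A1)–(A3). Let $\hat M_n$ be any estimator with $\hat M_n\to_pM$ and $|\hat M_n-M|/\delta_n\to_p\infty$. Let $x_n\in(0,1)$ be deterministic, and put $\omega_n=(x_n-M)/(\hat M_n-M)$. For each small $\epsilon>0$ there is $c>0$ such that whp the following implications hold.*

*(a) If $\omega_n\notin[-\kappa-\epsilon,1+\epsilon]$, then $RSS$, $2\log\lambda_n$ and $L_2$ equal their known-mode versions.*

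*(b) If $\omega_n\in[-\kappa+\epsilon,1-\epsilon]$ and $|\omega_n-\kappa|\ge\epsilon$, then each of the three is at least $c\,n|\hat M_n-M|^q$.*

**Methodological consequences.** Use the least squares mode, any of the three statistics, and any fixed critical value. Theorems 1–3 give the following.

1. In both models the coverage probability for $\mu(M)$ tends to zero, because $\omega_n=0$. In the Poisson model the same is true of $\mu(x_n)$ whenever $x_n-M=o(\underline r_n)$.
2. In the gamma model the statistics equal their known-mode versions whp if $|x_n-M|/r_n\to\infty$. At $x_n=M\pm\tau r_n$ the upper limit of the coverage is at most $P(-\tau/\kappa<V_q<\tau)$.
3. In the Poisson model the statistics equal their known-mode versions whp if $\liminf|x_n-M|/r_n>1$. The constant $1$ is sharp. At $x_n=M\pm\tau r_n$ with $0\le\tau<1$, along a subsequence from Theorem 2(d), the statistics diverge with limiting probability at least $(e^{-2\lambda\tau}-e^{-2\lambda})/2$.

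## 3 The quadratic peak

For $m=2$ we have $q=5$, $\kappa=1/2$ and $c_2=9/80$. Put $B=128/\{9b^2p_X(M)\}$. Then
$$r_n\sim\Big(\frac{B\eta^2\log n}{\alpha^2n}\Big)^{1/5}\ \text{(gamma)},\qquad r_n\sim\Big(\frac{B\log n}{n\log\log n}\Big)^{1/5}\ \text{(Poisson)}.$$
Table 1 follows the Poisson estimator through one cycle. After $\beta$ passes $4/5$, the count $y+1$ takes over and the cycle restarts.

*Table 1: The least squares mode in the Poisson model with $m=2$, along subsequences with $N\pi_y\sim\ell^\beta$.*

| $\beta$ | Order of $n^{1/5}(\hat M_n-M)$ | Limit law |
|---|---|---|
| $-1/5<\beta<-1/10$ | $(\log n)^{-\beta}$ | Laplace |
| $\beta=-1/10$ | $(\log n)^{1/10}$ | as in Theorem 2(b) |
| $-1/10<\beta<4/5$ | $(\log n/\log\log n)^{1/10}$ | density $\propto e^{-\lvert v\rvert^5}$ |

## 4 Concluding discussion

The logarithmic loss belongs to least squares and is not forced by the model. By (6) and (7) below, the maximizer of a moving average over $\lceil N\rceil$ consecutive responses has error $O_p(\delta_n)$, although it needs a bandwidth of the right order.

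Our argument depends on the squared response having a tail heavier than exponential. It therefore says nothing about normal or binary responses, about the trough of a U-shaped Poisson regression, or about the likelihood-based mode that Banerjee offers as an alternative.

Theorem 3(a) identifies the plug-in statistics with the known-mode statistics. We have not derived the limit law of the latter at a moving point $x_n$. All our results are asymptotic, and the regimes in Table 1 separate slowly.

## 5 Proofs of the theorems

### 5.1 Reduction to the candidates

By the last part of Fact 3, the two least squares criteria agree whp at every $j\in J$. Hence both estimators satisfy $\Gamma(\hat k)\ge\max_{j\in J}\Gamma(j)$ whp.

Since $|J|\le\ell^7$ whp,
$$\sigma_N\max_{j\in J}|G_j|=O_p(\sqrt{\ell\log\ell})=o_p(\ell/\log\ell). \tag{4}$$
Also $zh\ge c\,\ell/\log\ell$. By (3), whp some candidate has $|t_j|\le1$ and $\xi_j\ge z-3h$. Facts 1 and 3 show that it satisfies $\Gamma(j)\ge\bar Q+(z-4h)^2+zh$.

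By Facts 1 and 2, this excludes every $k$ with $|t_k|>\ell$, because $q\ge3$. It also excludes every other $k$ that is neither a candidate nor adjacent to one. So whp $\hat k$ is within one step of some $\hat j\in J$, and
$$\xi_{\hat j}^2+\sigma_NG_{\hat j}-(c_m-\epsilon_n)|t_{\hat j}|^q\ \ge\ \max_{j\in J}\{\xi_j^2+\sigma_NG_j-(c_m+\epsilon_n)|t_j|^q\}-\ell^{1/5}. \tag{5}$$
It remains to find the limit law of $t_{\hat j}$.

We use the following standard argument repeatedly. Choose $T=o(\ell)$ such that $g=c_mT^q\gg\ell^{1/5}$, and choose a centring $b_n$. Give each candidate under consideration the coordinates
$$v_j=t_j/T,\qquad w_j=(\xi_j^2+\sigma_NG_j-b_n)/g .$$
These points come from independent trials at sites spaced $1/(NT)$ apart. Let $\bar\Pi_n(w)$ be $NT$ times the probability that a given site produces a point with $w_j>w$.

Suppose that $\bar\Pi_n$ converges at continuity points to the finite tail function of a nonzero measure $\Pi$, and that $\bar\Pi_n(w)\le Ce^{-c\sqrt w}$ for $w\ge1$. Then the points converge to a Poisson process with intensity $dv\,\Pi(dw)$. For each $C'$, the expected number of points with $|v_j|>C''$ and $w_j>|v_j|^q/2-C'$ tends to zero as $C''\to\infty$, uniformly in $n$. By (5), $v_{\hat j}$ therefore converges in distribution to the maximizer of $w-|v|^q$ over the limit process. This maximizer is almost surely unique.

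When $\Pi(dw)=e^{-w}dw$, the points $(v,w-|v|^q)$ have the product intensity $e^{-|v|^q}dv\,e^{-w}dw$. The maximizer is then distributed as $V_q$.

### 5.2 Proof of Theorem 1

Let $\theta=\eta/\alpha$, $g=2\theta^2\ell$ and $T=(g/c_m)^{1/q}$. By (4), the terms $\sigma_NG_j$ are $o_p(g)$ and may be dropped.

Choose $z_1$ with $NT\,P(\xi_1>z_1)=1$, and take $b_n=z_1^2$. Then $z_1\sim\theta\ell$, and $z_1\ge z-3h$ by (3). The gamma hazard rate tends to $1/\theta$, and $\sqrt{z_1^2+gw}-z_1\to\theta w$ for each $w$. Hence $\bar\Pi_n(w)\to e^{-w}$. For $w\ge1$ we have $\sqrt{z_1^2+gw}-z_1\ge c\sqrt w$, which gives the required tail bound. Thus $t_{\hat j}/T\to_dV_q$. $\square$

### 5.3 Proof of Theorem 2

In all of (a)–(d), Stirling's formula gives $y\sim\ell/\log\ell$. Since $\rho=o(y)$, the remark after (3) shows that $y-1\ge\eta+z-3h$ for large $n$. Thus every site with $|t_j|\le\ell+1$ and $Y_j^*\ge y-1$ is a candidate. Write $J_y=\{j\in J:Y_j^*=y\}$.

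Consider (a)–(c). We first show that $\hat j\in J_y$ whp. The site of $J_y$ nearest to $k_0$ has $|t_j|^q=O_p(\rho^{-q})=o_p(y)$. Relative to it, a smaller count loses at least $(2-o(1))y$ in $\xi_j^2$, and so is excluded by (4) and (5).

A count $y+i$ gains at most $i(2y+i)$, so it can satisfy (5) only if $|t_j|^q\le Ci(y+i)$. Since $\pi_{y+i}\le\pi_y(\eta/y)^i$, the expected number of such counts is at most
$$C\rho\sum_{i\ge1}\{i(y+i)\}^{1/q}(\eta/y)^i=O(\rho y^{1/q-1})\to0 .$$

We may now restrict attention to $J_y$ and take $b_n=(y-\eta)^2$. With $\bar\Phi$ the standard normal tail,
$$\bar\Pi_n(w)=\rho T\,\bar\Phi(wg/\sigma_N),\qquad \sigma_N\sim\eta\sqrt{3\ell}.$$

For (a), take $T=1/\rho$. Then $\sigma_N/g=O(A^q)\to0$, so $\Pi$ is the unit mass at zero. The maximizer is the point of a unit rate Poisson process nearest to the origin, which has density $e^{-2|v|}$.

For (b), take $T=\ell^{1/(2q)}$. Then $\bar\Pi_n(w)\to A_0\bar\Phi(wc_m/(\sqrt3\eta))$, which is the stated limit.

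For (c), take $g=\sigma_N/\sqrt{2\log A}\sim g_n$. Since $\log A\le(1+o(1))\log\ell$, we have $c\sqrt y\le g\le\sqrt\ell$ for large $n$. Also $\log(\rho T)\sim\log A$. Choose $u_n$ with $\rho T\bar\Phi(u_n)=1$, so that $u_n\sim\sqrt{2\log A}$, and add $\sigma_Nu_n$ to $b_n$. Then
$$\bar\Pi_n(w)=\rho T\,\bar\Phi\big(u_n+w/\sqrt{2\log A}\big)\to e^{-w},$$
and $\bar\Pi_n(w)\le e^{-w/2}$ for $w\ge0$. This proves (c).

For (d), the calculation in (c) applies to the sites of $J_{y-1}$, whose rate is $\rho y/\eta$ and for which $\log A\asymp\log\ell$. Among these sites, any that satisfies (5) has $|t_j|$ of exact order $y^{1/(2q)}$ in probability. The best of them has criterion value $(y-1-\eta)^2+o_p(y)$. Counts below $y-1$ or above $y$ are excluded as before.

Put $T=(2y/c_m)^{1/q}\sim r_n/\delta_n$. The points $v_j=t_j/T$, $j\in J_y$, converge to a Poisson process of rate $\lambda$. A point at $v$ exceeds the best value in $J_{y-1}$ by $2y(1-|v|^q+o_p(1))$. So the point nearest the origin wins if it lies in $(-1,1)$, and otherwise a site of $J_{y-1}$ wins. This proves (d).

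For (e), note that the ratio of consecutive values of $N$ tends to one. For each large $y$ we can therefore choose $n$ so that $N\pi_y$ is asymptotic to
$$y^{-3/(4q)},\qquad A_0(y\log y)^{-1/(2q)},\qquad 1,\qquad\text{or}\qquad\lambda(2y/c_m)^{-1/q}.$$
These choices give (a), (b), (c) and (d) respectively.

Conversely, given any subsequence, let $y$ be the largest integer with $N\pi_yy^{1/q}\ge1$. Pass to a further subsequence on which $\rho y^{1/q}$, $\rho y^{1/q-1}$ and $A$ converge in $[0,\infty]$. The second of these is bounded, by the choice of $y$. If the first limit is finite, (d) holds. If the second is positive, (d) holds with $y+1$ in place of $y$. Otherwise one of (a)–(c) holds.

In (a)–(c) the limit has no atom at zero, and the scale is $o(r_n)$ and at least a constant multiple of $\underline r_n$. In (d) the limit lies in $[-1,1]$, and its atom at zero corresponds to errors of exact order $\underline r_n$. The two bounds follow. The upper order is attained in (d), and the lower order in (c) with $\rho\to1$.

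Finally, the limits in (a) and (c) are not affine images of each other. By the convergence of types theorem, no normalization gives a nondegenerate limit along the full sequence. $\square$

### 5.4 Proof of Theorem 3

We first record some properties of the cumulative sums. Let $F_n$ be piecewise linear, with $F_n(0)=0$ and $F_n(t_k)-F_n(t_{k-1})=Z_k/\sqrt N$. Let $\bar F_n$ be its mean. Kolmogorov's inequality on dyadic intervals gives
$$\sup_t|F_n(t)-\bar F_n(t)|/(1+|t|)^{2/3}=O_p(1). \tag{6}$$

Put $F_{n,T}(s)=F_n(Ts)/T^{m+1}$, and define $\bar F_{n,T}$ likewise. The derivative $\bar F_{n,T}'$ is nonpositive, nondecreasing for $s<0$, and nonincreasing for $s>0$. By (A1), (A2) and the design condition, uniformly in $T\ge1$ and in $s$,
$$c|s|^m-o(1)\le-\bar F_{n,T}'(s)\le C|s|^m+o(1). \tag{7}$$
Moreover, uniformly over any range on which $T\to\infty$ and $T=o(n/N)$,
$$F_{n,T}(s)\to_pF(s):=-s|s|^m/(m+1)\quad\text{locally uniformly in }s. \tag{8}$$

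At the level $a=-uT^m/\sqrt N$, a sum of $Z_i-a$ over an interval equals $\sqrt N\,T^{m+1}$ times an increment of $F_{n,T}(s)+us$. For bounded $u$, (6) and (7) confine to a bounded set the maximizers of this function on right half-lines and its minimizers on left half-lines. We call $u$ the scaled level.

Now let $\hat k=\#\{i:X_i\le\hat M_n\}$. By symmetry suppose that $\hat M_n>M$, and take $T=t_{\hat k}$. In the variable $s$ the true mode is at $0$ and the estimated mode is at $1$. For bounded $\omega_n$, the test point is at $\omega_n+o_p(1)$.

(a) Suppose $\omega_n>1+\epsilon$, and take $u=(1+\epsilon/2)^m$, with corresponding level $a$. On $[0,\infty)$ the function $F(s)+us$ has its unique maximum at $1+\epsilon/2$. By (8), whp the smallest maximizer $k_1$ in $R_{k_0}(a)$ satisfies $k_1>\hat k$ and $X_{k_1}<x_n$. Also $\mu(x_n)<\eta+a$.

The index $k_1$ remains the smallest maximizer if the range starts at $\hat k$, or is cut off at $x_n$, or both. So the decreasing branch of each of the four fits splits at $k_1$, whether the mode is known or estimated and whether or not the constraint is imposed. Up to $k_1$ this branch exceeds $\eta+a$, so the constraint does not change it. Beyond $k_1$ it does not depend on which mode is used. Each statistic involves only the indices at which the constrained and unconstrained fits differ, so the statistics agree.

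If $\omega_n<-\kappa-\epsilon$, argue in the same way on the increasing branch, with $u=(\kappa+\epsilon/2)^m$. By the definition of $\kappa$, the unique minimizer of $F(s)+us$ on $(-\infty,1]$ is $-u^{1/m}$ when $u>\kappa^m$.

(b) When $u<\kappa^m$, that minimizer is $s=1$. The level set description in Section 1.3 then shows that $\sqrt N(\hat\mu_n-\eta)/T^m$ converges to $-\kappa^m$ uniformly on $[-\kappa,1-\epsilon/4]$.

On the same scale, $\hat\mu_n^0$ is increasing on this interval and equals $-|\omega_n|^m+o_p(1)$ at the test point. This value is bounded away from $-\kappa^m$. So the two scaled fits differ by at least some $c>0$ throughout an interval of length $\epsilon/2$ on one side of $\omega_n$. That interval contains about $\epsilon NT/2$ observations. Hence $L_2\ge cT^q$, with a new $c$, and $T^q\asymp n|\hat M_n-M|^q$.

For a Bregman divergence $\Delta$ and any increasing $f$, the isotonic fit $\hat f$ satisfies
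$$\sum\Delta(Y_i,f_i)-\sum\Delta(Y_i,\hat f_i)\ge\sum\Delta(\hat f_i,f_i)$$
(Robertson, Wright and Dykstra 1988, Theorem 1.5.1). Squared error gives $RSS\ge L_2$. The unit deviance increases as its second argument moves away from its first, and is comparable to squared error near $\eta$. It therefore gives $2\log\lambda_n\ge cT^q$. $\square$

## 6 Appendix

**Proof of Fact 1.** We have $0\le D_k-E_k\le(a-Z_k)_+\le(a+\eta)_+$. So replacing $D_k$ by $E_k$ changes $\Lambda(k)$ by $O(1)$. Take $T=\max(|t_k|,\log\ell)$ and $\tau=t_k/T$, and put
$$e(\tau,u)=\max_{s\le\tau\le s'}\{F_{n,T}(s')-F_{n,T}(s)+u(s'-s)\}.$$
Then
$$\Lambda(k)=2T^q\int_{-T^{-m}}^\infty\{e(\tau,u)-e(0,u)\}\,du+O(1).$$

Suppose $|t_k|\le2\ell$. There is a constant $u_1$ such that whp, for all $u>u_1$, the function $F_{n,T}(s)+us$ is larger at $2$ and smaller at $-2$ than anywhere on $[-1,1]$. The integrand then vanishes for $u>u_1$.

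For $u\le u_1$, confinement and (8) allow us to replace $F_{n,T}$ by $F$, with error $o_p(1)$ uniformly in $k$. By (1), twice the resulting integral is minus the squared distance described in Section 1.1, namely $-c_m|\tau|^q$. Since $(\log\ell)^q=o(\ell^{1/10})$, the first assertion follows.

Now suppose $t_k\ge\ell$, so that $\tau=1$; the case $t_k\le-\ell$ is symmetric. The domain of $F_{n,T}$ contains $[-c_0,1]$ for a fixed $c_0>0$. For $u$ above a constant $u_1$, whp $F_{n,T}(s)+us$ is smaller at $-c_0$ than anywhere on $[0,1]$. Hence $e(1,u)\le e(0,u)$ for these $u$.

For $u\le u_1$, replace $F_{n,T}$ by $\bar F_{n,T}$, again with uniform error $o_p(1)$, and call the result $\bar e$. The set $\{\bar F_{n,T}'>-u\}$ is empty or is an interval whose closure contains $0$. Therefore $\bar e(1,u)\le\bar e(0,u)$ for every $u$. By (7), there is a small constant $u_0>0$ such that $\bar e(1,u)=0$ and $\bar e(0,u)\ge c$ for $u\in[u_0/2,u_0]$. The integral is thus bounded above by a negative constant. $\square$

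**The faces of the concave majorant.** Let $L^*,R^*,U^*$ be defined as $L,R,U$ were, but from the two-sided infinite sequence $(\xi_i)$. Put
$$Q_k^*(a)=2\int_a^\infty(L_{k-1}^*+R_k^*),$$
so that $U^*(k)=(\xi_k-a_0)_+^2+Q_k^*(a_0)$. By (2), $U(k)\le U^*(k)$. Let $\bar\xi_l$ denote the mean of $l$ of the $\xi_i$.

For a centred random walk with continuous increments, the lengths $l$ and slopes $s$ of the faces of the concave majorant on $[0,\infty)$ form a Poisson process with intensity $l^{-1}P(\bar\xi_l\in ds)$, $s>0$ (Abramson and Pitman 2011, Theorem 9). Consequently, as a process in $a>0$,
$$L_{k-1}^*(a)+R_k^*(a)=_d\sum l(s-a)_+, \tag{9}$$
where the sum is over a Poisson process with twice that intensity.

This identity also holds for lattice increments. Add independent $N(0,\epsilon^2)$ variables to the increments, and let $\epsilon\to0$ in the joint Laplace transforms at finitely many levels $a>0$. Dominated convergence applies because $P(\bar\xi_l>a)$ decays geometrically in $l$, uniformly in $\epsilon\le1$.

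Put $a_*=\ell^{m+20}N^{-1/2}$, $\bar Q=EQ_k^*(a_*)$ and $\sigma_N^2=\operatorname{Var}Q_k^*(a_*)$. By (9), $Q_k^*(a_*)$ has the law of $\sum l(s-a_*)_+^2$. It is infinitely divisible, with $p$th cumulant
$$2\sum_{l\ge1}l^{-1}E\{\sqrt l\,(\bar\xi_l-a_*)\}_+^{2p}\le C_p\ell. \tag{10}$$
The bound holds because the expectation is at most $C_p\min\{1,(la_*^2)^{-1}\}$. For $p=2$, the expectation tends to $3\sigma^4/2$ as $l\to\infty$ with $la_*^2\to0$. Hence $\sigma_N^2\sim3\sigma^4\ell$.

The exponential martingale inequality gives $P(R_k^*(a)>x)\le e^{-cax}$ for $a\le1$, and likewise for $L_k^*$. By Minkowski's inequality,
$$\|Q_k^*(a_0)-Q_k^*(a_*)\|_p\le C_p\log\ell. \tag{11}$$
In particular $EU^*(k)=\bar Q+O(\log\ell)$.

**Proof of Fact 2.** By Bernstein's inequality, whp
$$\sum_{i\in I}\xi_i\le C(\sqrt{|I|\log n}+\log n)$$
for all intervals $I\subset[1,n]$. Then $D_k(a)\le C(1+1/a)\log n$ for $a>0$, and $D_k(a)=0$ for $a>C\log n$. This gives the first assertion.

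The second is an instance of the principle that a large sum of heavy-tailed terms is caused by one large term. Fix $k$, and write $U^*=U^*(k)$. By (9), $U^*$ is a sum of atoms $w=l(s-a_0)_+^2$, including one extra independent atom with $l=1$ and $s=\xi_k$.

The probability that some average of two or more terms, starting at $k+1$ or ending at $k-1$, reaches $z_0$ is at most $2\sum_{l\ge2}e^{-lK(z_0)}=N^{-2+o(1)}$. Outside this event, $k-1,k,k+1\notin J$ implies that all slopes are below $z_0$. There are $O(N\ell)$ values of $k$, so it suffices to prove that
$$P\big(U^*>\bar Q+(z-4h)^2,\ \text{all slopes}<z_0\big)=O(N^{-1}\ell^{-5}). \tag{12}$$

Let $\nu$ be the mean measure of the positive atoms. Since $K(s)/s^2$ decreases, $lK(\sqrt{x/l})$ increases with $l$. Also
$$P(l\bar\xi_l^2>x,\ \bar\xi_l>a_0)\le\exp[-\max\{lK(\sqrt{x/l}),\,lK(a_0)\}].$$
Summing over $l$ gives, for $0\le x\le z^2$,
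$$\nu(w>x)\le C\ell e^{-K(\sqrt x)},\qquad \nu(w>x,\ l\ge2)\le C\ell e^{-2K(\sqrt{x/2})}. \tag{13}$$

Let $1\le v\le z$ and $\gamma=(1-\epsilon')K(v)/v^2$, where $\epsilon'\in(0,1)$ is fixed. For $w\le v^2$ we have $\gamma w\le(1-\epsilon')K(\sqrt w)$. So (13) gives $\int_{w\le v^2}w^2e^{\gamma w}\,d\nu\le C\ell$. The exponential formula for Poisson sums, which also bounds the contribution of the extra atom, yields
$$P(U^*>EU^*+u,\ \text{all atoms}\le v^2)\le\exp(C\ell\gamma^2-\gamma u). \tag{14}$$

For $zh\le u\le z^2$, take $v=\sqrt u$ and $\epsilon'=1/2$. In this range $K(\sqrt u)\gg\log\ell$ and $\ell K(\sqrt u)/u^2\to0$. Hence (13) and (14) give
$$P(U^*>EU^*+u)\le e^{-K(\sqrt u)/3}. \tag{15}$$

Put $\epsilon=1/400$. We split the event in (12) into three cases.

*Case 1: an atom with $l\ge2$ exceeds $(1-\epsilon)^2z^2$.* The function $K$ is regularly varying with index one. By (13), this case has probability at most $N^{-\sqrt2(1-\epsilon)+o(1)}$.

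*Case 2: all atoms are at most $(1-\epsilon)^2z^2$.* Use (14) with $v=(1-\epsilon)z$, $\epsilon'=\epsilon/2$ and $u=(1-o(1))z^2$. Then $\ell\gamma^2\to0$ and $\gamma u\sim\ell(1-\epsilon/2)/(1-\epsilon)$. The probability is at most $N^{-1-\epsilon/3}$.

*Case 3: an atom with $l=1$ has slope in $((1-\epsilon)z,z_0)$.* The slope lies in $[z-(i+1)h,\,z-ih)$ for some integer $i$ with $5\le i<\epsilon z/h$. By convexity of $K$, the mean number of such atoms is at most
$$3\exp\{-\ell+(i+1)hK'(z)\}\le3N^{-1}\ell^{2i}.$$
By Mecke's formula, the sum of the other atoms is stochastically at most $U^*$. This sum must exceed
$$\bar Q+(z-4h)^2-(z-ih)^2\ge EU^*+u,\qquad u=izh/4 .$$
Here $zh\le u\le\epsilon z^2/4$. By monotonicity of $K(s)/s^2$ and regular variation,
$$K(\sqrt u)\ge(2+o(1))\epsilon^{-1/2}\,u\ell/z^2=(10+o(1))\,i\log\ell .$$
So (15) bounds the probability for the other atoms by $\ell^{-3i}$. Summing $3N^{-1}\ell^{-i}$ over $i\ge5$ completes the proof of (12). $\square$

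**Proof of Fact 3.** Suppose that an event attached to site $j$ is independent of $\xi_j$ and has probability $O(\ell^{-8})$. Since $E|J|\le\ell^{6+o(1)}$, whp it occurs for no $j\in J$. We use this observation several times.

*Step 1: the response at $j$ and its neighbours.* Let $\varepsilon_N=CN^{-1/2}\ell^m$, which bounds $1-\mu(X_i)/\eta$ for $|t_i|\le2\ell$. For $j\in J$,
$$0\le\xi_j^2-(Z_j-a_0)_+^2\le2\xi_j(Y_j^*-Y_j+a_0).$$
By (2) and $\max_{i\le n}Y_i^*=O_p(\log n)$, the right side is $o_p(1)$ uniformly over $J$.

Put $\bar s=\log^2\ell$. We have $P(R_j^*(\bar s)>0)\le\sum_le^{-lK(\bar s)}=O(\ell^{-8})$. So whp $L_{j-2}$, $L_{j-1}$, $R_j$ and $R_{j+1}$ vanish on $[\bar s,\infty)$ for all $j\in J$. Since $Z_j>\bar s$ whp, this proves the third assertion.

Next, $L_j\le L_{j-1}+(Z_j-a)_+$ and $R_j=(R_{j+1}+Z_{j+1}-a)_+$. Therefore
$$D_{j+1}-D_j\le R_{j+1}+(Z_{j+1}-a)_+-R_j\le(a+\eta)_+1(a<\bar s).$$
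Hence $\Gamma(j+1)-\Gamma(j)\le(\bar s+\eta)^2$. The same bound holds for $j-1$, and the second assertion follows.

*Step 2: localization.* Put $d=\lfloor N\ell^{-20}\rfloor$. Let $\tilde Q_j^*$ be $Q_j^*(a_*)$ computed with sums of at most $d$ terms on each side of $j$. Let $\tilde Q_j$ be the same quantity computed from the $Z_i$. Then
$$\tilde Q_j\le U(j)-(Z_j-a_0)_+^2\le Q_j^*(a_0),\qquad \tilde Q_j\le\tilde Q_j^* .$$
By (11) with $p=100$, $Q_j^*(a_0)-Q_j^*(a_*)\le\ell^{1/10}$ except with probability $O(\ell^{-8})$. Also
$$P(\tilde Q_j^*\ne Q_j^*(a_*))\le2\sum_{l>d}e^{-lK(a_*)}=O(N^{-1}). \tag{16}$$

The truncated maxima $\tilde R_j(a)$ are convex and increasing in the responses. By (2) and Jensen's inequality,
$$E(\tilde R_j(a)\mid Y^*)\ge(1-\varepsilon_N)\,\tilde R_j^*\Big(\frac{\eta+a}{1-\varepsilon_N}-\eta\Big),$$
and the same holds on the left. Integrate over $a\ge a_*$, and use $ER_j^*(a_*)\le C/a_*$ and (10). This gives
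$$E(\tilde Q_j^*-\tilde Q_j)\le C\varepsilon_N(\ell+1/a_*)=O(\ell^{-20}).$$
It follows that whp $U(j)=\xi_j^2+\tilde Q_j^*+O(\ell^{1/10})$ for all $j\in J$.

*Step 3: independence and normal approximation.* By (3), the expected number of pairs of candidates within distance $2d$ of each other is at most $\ell^{-9+o(1)}$. So whp the candidates are more than $2d$ apart, and $|J|\le\ell^7$.

Condition on such a value of $(J,(\xi_j)_{j\in J})$. The variables $\xi_i$ with $0<|i-j|\le d$ for some $j\in J$ are then independent. Each has either its original law or that law conditioned on $\xi_i<z_0$. Their joint law is therefore within total variation distance $2d|J|P(\xi_1\ge z_0)=o(1)$ of the i.i.d. law. Together with (16), this lets us couple the $\tilde Q_j^*$, $j\in J$, so that whp they equal independent copies of $Q_0^*(a_*)$.

By infinite divisibility and (10), $Q_0^*(a_*)-\bar Q$ is a sum of $\lceil\ell\rceil$ i.i.d. centred variables whose moments of each order are bounded in $n$. We use the following result of Sakhanenko (1985). For $p>2$, independent centred variables $\zeta_i$ can be coupled with independent centred normal variables $\zeta_i'$ of the same variances so that
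$$E\Big|\sum(\zeta_i-\zeta_i')\Big|^p\le C_p\sum E|\zeta_i|^p .$$
With $p=100$, each copy is within $\ell^{1/10}$ of $\bar Q+\sigma_NG_j$, except with probability $O(\ell^{-9})$.

Perform these couplings independently for $j\in J$, and draw the remaining $G_j$ afresh. The conditional law of $(G_j)$ is then i.i.d. standard normal whatever the value of $(J,(\xi_j)_{j\in J})$. A union bound over $J$ proves the first assertion. $\square$
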